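# Local distance distributions determine smooth genus-zero solids in three dimensions, and fail on convex bodies in every higher dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A fast way to compare shapes is to record, at each point, the distribution of distances to all other points, and then forget where the points were. The stratified Wasserstein kernel of Zhao, Sutherland and Dao Duc is built from these local distance distributions, as is a standard lower bound for the Gromov–Wasserstein distance. We ask whether they determine a solid, equipped with Euclidean distance and normalized volume.

In $\mathbb R^3$, we prove that two solids bounded by smooth surfaces of genus zero are congruent whenever their local distance distributions have the same law. No convexity, genericity or asymmetry is assumed. The theorem covers connected smooth boundaries of every genus, except possibly tori satisfying one explicit curvature identity. In every dimension $d\ge4$ the statement is false, even for smooth strictly convex bodies arbitrarily close to a ball.

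## Author summary

Distance histograms allow cells and nuclei to be compared without aligning them. One may worry that two different shapes produce the same collection of histograms, so that no amount of data could separate them. We show that this cannot happen for smooth three-dimensional solids without handles or cavities, when points are sampled uniformly from the volume. The guarantee includes symmetric shapes, whose points are hard to tell apart. It does not extend to four dimensions, where we construct indistinguishable convex shapes.

## Introduction

Zhao, Sutherland and Dao Duc [1] compare biological shapes by ranking their points and averaging local distance distributions within strata. Their distance is Hilbertian and cheap to compute. Its injectivity is conditional on the ranking, and they identify near-symmetric shapes as a difficulty. A more basic question underlies every choice of ranking: do the local distance distributions contain the whole shape?

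These distributions were introduced into Gromov–Wasserstein theory by Mémoli [2], and their inverse problem was formulated by Mémoli and Needham [3]. The positive results of [3] concern spheres, metric graphs, and plane curves related by a regular map that preserves the local distributions. For finite sets, distance distributions are generically complete [4,6], while even the local ones have counterexamples [7]. The global distance distribution already fails for convex polygons [5]. Recent work uses local distributions to recover correspondences under additional conditions [8,9]. We know of no earlier uniqueness theorem covering all smooth three-dimensional solids of a given topology, or even all smooth convex bodies.

We prove such a theorem and show that dimension three is the last in which it holds. Three existing ideas enter the work. Combining polynomial moments with the singularities of spherical means follows Agranovsky and Quinto [10]. One of our lemmas adapts a bifurcation argument from the concurrent normals problem [11,12]. The counterexample is in the spirit of the torus method for isospectral metrics [13].

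## Results

We first state the theorems and then describe the mechanism. All proofs are in Methods.

### Overview of the setting

A *solid* is the closure $\Omega\subset\mathbb R^d$ of a bounded domain whose boundary $S$ is a connected $C^\infty$ hypersurface. Let $\mu$ be its normalized volume. The local distance distribution at $x$, and the law of these distributions, are

$$\nu_x=(y\mapsto|x-y|)_\#\mu,\qquad \mathcal L(\Omega)=(x\mapsto\nu_x)_\#\mu .$$

Congruence allows reflections.

A solid in $\mathbb R^3$ is *admissible* unless there is a constant $w$ for which its principal curvatures satisfy

$$(1-w\kappa_1)(1-w\kappa_2)=-1\quad\text{at every point of }S. \tag{1}$$

Identity (1) forbids umbilics, so every solid whose boundary is not a torus is admissible.

### Local distance distributions determine three-dimensional solids

**Theorem 1.** *If $\Omega,\Omega'\subset\mathbb R^3$ are admissible solids and $\mathcal L(\Omega)=\mathcal L(\Omega')$, then $\Omega$ and $\Omega'$ are congruent.*

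Let $F_x^{-1}\in L^2[0,1]$ be the quantile function of $\nu_x$. Let $\Psi(\Omega)$ be the kernel mean embedding of the law of $F_x^{-1}$, for the kernel $\exp(-\|f-g\|^2)$.

**Corollary.** *On congruence classes of admissible solids in $\mathbb R^3$, the Wasserstein distance between local distributions [1, Eq M5] is a metric. So is the Hilbertian distance $\|\Psi(\Omega)-\Psi(\Omega')\|$, which is consistently estimated from uniform samples.*

### Uniqueness fails from dimension four

**Theorem 2.** *For every $d\ge4$ there are non-congruent smooth convex bodies $\Omega,\Omega'\subset\mathbb R^d$, with positive curvature and arbitrarily $C^\infty$-close to a ball, such that $\mathcal L(\Omega)=\mathcal L(\Omega')$. The same equality holds for their boundaries, with normalized surface measure and Euclidean distance.*

No stratified embedding separates these bodies if its ranking depends only on the local distributions.

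### Why three dimensions are rigid

**A hidden differential equation.** Equal laws give locally defined algebraic maps between points with the same local distribution. If such a map is not an isometry, the spherical means of $\Omega$ satisfy a second-order equation besides the usual wave equation.

**A count of normals.** The normal lines of $S$ through a point then lie on both a conic and a cubic. Bézout's theorem allows six such directions unless the two curves share a component. We show that six are too few, except for surfaces of revolution. All normals therefore satisfy one quadratic equation in line coordinates.

**Use of the measure.** Some solids do satisfy such an equation, for example ellipsoids. We describe the possible maps for these solids and use the equality of laws to find an isometry among them.

## Discussion

Theorem 1 shows that, for admissible solids, any information lost by a method based on local distance distributions is lost when those distributions are summarized. The Corollary gives a summary that loses none and needs no ranking.

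The result has limits. It does not show that the mean-ranked embedding of [1] is injective. It concerns volume sampling and Euclidean distance, whereas the three-dimensional experiments of [1] sample surfaces. It gives no modulus of stability. Finally, we do not know whether the tori satisfying (1) are real exceptions; the hypothesis is used only in Lemma 3(a).

## Methods

Until the last two subsections, $d=3$ and all centroids are at the origin. The inward unit normal of $S$ is $n$. A *foot* of $x$ is a critical point of $|x-\cdot|$ on $S$. “Generic” means in an open dense set, and “Nash” means analytic and semialgebraic. Standard semialgebraic facts can be found in [15].

### Moments and sheets

Consider the polynomials

$$M_k(x)=\int|x-y|^{2k}\,d\mu(y),\qquad \Delta M_k=2k(2k+1)M_{k-1}. \tag{M1}$$

Primes denote the objects attached to $\Omega'$. By Hilbert's basis theorem, there is a finite list $M=(M_1,\dots,M_N)$ such that an equality $M(x)=M(y)$ or $M(x)=M'(y)$ implies the same equality for all moments.

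A *sheet* is a Nash diffeomorphism $\varphi$ from an open ball $U$ onto an open set, satisfying either $M=M\circ\varphi$ (an *own* sheet) or $M=M'\circ\varphi$ (a *foreign* sheet).

**Lemma 1.** *Suppose $\mathcal L(\Omega)=\mathcal L(\Omega')$.*

*(a) The maps $M,M'$ have the same generic rank. If it is three, there are own sheets $\varphi_j$, including the identity, and foreign sheets $\varphi'_j$, on a common ball, with*

$$\frac1{|\Omega|}\sum_j|\det d\varphi_j|=\frac1{|\Omega'|}\sum_j|\det d\varphi'_j|. \tag{M2}$$

*(b) Every sheet satisfies $|\varphi(x)|=|x|$. The operator $\Delta-\varphi^*\Delta$ annihilates all $M_k$ and all radial functions.*

*(c) If a foreign sheet is an isometry, the solids are congruent.*

*Proof.* (a) We have $M_\#\mu=M'_\#\mu'$, and the generic rank is the dimension of the support of this measure. Suppose it is three. Both maps are proper. After removing a semialgebraic set of smaller dimension from the union of their images, both are finite Nash coverings. List the preimages of $M(x)$ for $x$ near a generic interior point of $\Omega$, keep those lying in the respective solids, and change variables.

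(b) We have $M_1=|x|^2+v$ and $\int M_1\,d\mu=2v$, so $v=v'$. This gives $|\varphi(x)|=|x|$. The rest follows from (M1).

(c) The sheet extends to a rigid motion $g$, and $M_k=M'_k\circ g$ everywhere. Thus $g_\#\mu$ and $\mu'$ have the same convolution with a Gaussian, and are equal. ∎

### Operators that annihilate the moments

Let $\mathcal A$ be the set of differential operators with real polynomial coefficients that annihilate every $M_k$ and every $|x|^{2k}$, $k\ge0$. By polynomial approximation, they annihilate smooth radial functions and convolutions of $1_\Omega$ with smooth radial kernels.

For a polynomial $h(x,\xi)$ put $\dot h=\xi\cdot\nabla_xh$. If $P\in\mathcal A$ has principal symbol $h$, then $[\Delta,P]\in\mathcal A$ by (M1), with symbol $2\dot h$.

**Lemma 2.** *The symbol $h$ of $P\in\mathcal A$ vanishes along every line through the origin and every normal line of $S$. Near a generic $x$, write $x=p+sn(p)$ for one of its feet, and put*

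$$a(x)=|(1-s\kappa_1)(1-s\kappa_2)|^{-1/2}.$$

*Then*

$$\nabla_\xi h(x,\nabla s)\cdot\nabla a+\beta a=0, \tag{M3}$$

*where $\beta$ depends only on $P$ and the field $\nabla s$.*

*Proof.* For the radial lines, apply $P$ to $e^{i\lambda|x|}$.

A generic $x$ has finitely many feet, all nondegenerate and at distinct positive distances. Choose a cutoff $\chi$ that isolates one of these distances. Integration by parts and stationary phase give, for either sign of $\lambda$ and with derivatives in $x$,

$$\int_\Omega\chi(|x-y|)\frac{e^{i\lambda|x-y|}}{|x-y|}\,dy\sim C\lambda^{-2}e^{i\lambda|s|}\bigl(a+\lambda^{-1}a_1+\cdots\bigr),\qquad C\ne0 .$$

Apply $P$. The two leading orders give $h(x,\nabla s)=0$ and (M3). The first identity extends to all normal lines by continuity. ∎

### Counting normal lines

A *canal piece* is an open set of non-umbilic points on which a nonzero principal curvature is constant along its own curvature lines. It is an envelope of spheres of radii $\rho(t)$ centred on a unit-speed curve $c(t)$, its *spine*. A straight spine gives a piece of a surface of revolution. Where the spine has curvature $\kappa>0$ and Frenet frame $T_1,T_2,T_3$, the piece is

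$$p(t,\omega)=c+\rho e,\qquad e=\cos\alpha\,T_1+\sin\alpha\,(\cos\omega\,T_2+\sin\omega\,T_3),$$

with $\cos\alpha=-\rho_t$ and $e=\pm n$. Differentiation gives

$$dS=\rho\sin\alpha\,|J|\,dt\,d\omega,\qquad J=\sin\alpha-\rho\alpha_t-\rho\kappa\cos\omega. \tag{M4}$$

The other principal curvature is $\pm(1-\sin\alpha/J)/\rho$. Hence $J$ cannot tend to zero along an arc $t=\text{const}$ that stays in $S$.

In Lemmas 3 and 4, $\Omega$ is admissible, and $S$ is real-analytic and not a surface of revolution.

**Lemma 3.** *(a) For generic $x$, each normal line through $x$ carries at most two feet. If it carries two, the symbols of two operators in $\mathcal A$ cannot define curves in $\mathbb{CP}^2$ that cross transversally at its direction.*

*(b) If $S$ has no canal piece, an open set of points has at least six feet.*

*Proof.* (a) Suppose two feet $p,p'$ lie on one line for an open set of $x$. Then $p'=p+wn(p)$, where $w\neq0$ is constant because both pieces of $S$ are orthogonal to the lines. By analyticity, $\iota(p)=p+wn(p)$ maps all of $S$ into $S$, and $n\circ\iota=\pm n$. The plus sign would make the iterates of $\iota$ unbounded. So the two feet have opposite normals, there is no third foot, and $\iota$ is an involution.

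The ratio of the two amplitudes $a$ is constant along each line. By (M3), it is also annihilated by the $\xi$-gradients of both symbols. At a transversal crossing these gradients span the plane orthogonal to the line, so the ratio is constant. Therefore the Jacobian $(1-w\kappa_1)(1-w\kappa_2)$ of $\iota$ is constant. It must be $\pm1$, and admissibility leaves $+1$.

At the point of $S$ farthest from the origin, $w>0$ and $\kappa_i>0$. Both factors are then negative there, and so everywhere. Thus $S$ is convex and $1/\kappa_1+1/\kappa_2=w$. Its support function solves $(\Delta_{S^2}+2)f=w$, so $S$ is a sphere. This is a contradiction.

(b) We use the bifurcation argument of [12]. Outside a subset of $S$ of dimension at most one, all singularities of $(p,s)\mapsto p+sn(p)$ are folds. The other critical values form a set of dimension at most one, which almost every normal line misses. Choose such a line, at a point $p$ with $\kappa_1>\kappa_2>0$. For points on this line, every degenerate foot is of birth–death type.

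Suppose that points whose feet are all nondegenerate have at most four feet. A point of our line with a degenerate foot has at most two nondegenerate ones, since a perturbation creates two more. These two are the global minimum and maximum.

Between its two centres of curvature, $p$ is a nondegenerate saddle. No degenerate foot can therefore occur on that open segment, and the numbers of minima and maxima are constant along it. Near the first centre there are two minima: the global one and the partner of $p$ in the fold. Near the second there are likewise two maxima. Together with $p$ this gives five feet, a contradiction. The number of feet is even, so it reaches six. ∎

Call $h$ and $\dot h$ *coprime* if they are coprime in $\mathbb R(x)[\xi]$. For quadratic $h$, they then have six common zeros in $\mathbb{CP}^2$ at generic $x$, counted with multiplicity. The radial line through a generic point is not normal to $S$. By Lemmas 2 and 3(a),

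$$\#\{\text{real common zeros, with multiplicity}\}\ \ge\ 1+\#\{\text{feet of }x\}. \tag{M5}$$

For canal surfaces we find only four real feet, and the missing directions are complex.

**Lemma 4.** *If $S$ has a canal piece, an open set of points has at least four feet, and no second-order $P\in\mathcal A$ has $h,\dot h$ coprime.*

*Proof.* By analyticity, the spine is not straight and the full circles $t=\text{const}$ lie in $S$. Fix such a circle $C$, at $t=0$, with $\kappa>0$. There $J$ has no real zero, so it has a simple non-real zero $\omega_*$. The direction $e_*=e(0,\omega_*)$ is not real.

Put $x=c(0)+\varepsilon y$ and $t=\sqrt\varepsilon\,\vartheta$. Then

$$\tfrac12|p-x|^2=\tfrac12\rho^2+\varepsilon\left[\tfrac12\sin\alpha\,J(\omega)\vartheta^2-\rho\,y\cdot e(\omega)\right]+O(\varepsilon^{3/2}), \tag{M6}$$

with coefficients evaluated at $t=0$. For generic real $y$ and small $\varepsilon$, there is a saddle foot near $C$. A generic such $x$ therefore has at least four feet.

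Suppose $h,\dot h$ are coprime. By (M5), at least five of their six common zeros are real at these points, so all six are. The zeros are algebraic functions of $(\varepsilon,y)$. By Puiseux expansion, they converge uniformly as $\varepsilon\to0$ for $y$ in a small complex ball about a generic real $y_0$. After shrinking the ball, *the common zeros stay a fixed distance from $e_*$*. We contradict this by constructing a solution that branches in the direction $e_*$.

**A local solution.** Let $f$ be $1_\Omega$ or $1-1_\Omega$, chosen so that near $C$ the sphere $|x-c(0)|=\rho$ meets $\operatorname{supp}f$ only in $C$. Let $\psi$ be a cutoff equal to one near $C$ and supported in a thin tube.

Write $\chi_j(x)=\chi^{(j)}(|x|^2/2)$. Iterating the identity

$$x_i(\chi_j*F)=\chi_j*(x_iF)+\chi_{j-1}*\partial_iF$$

gives, for large $m$,

$$P(\chi_m*F)=\sum_j\chi_{m-j}*P_jF,$$

with differential operators $P_j$ independent of $\chi$. Taking Gaussians of all widths shows that $P_jf=0$. So $P_j(\psi f)$ is supported away from the sphere.

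Let $V(x,T)$ be the density of the image of $\psi f\,dy$ under $y\mapsto|x-y|^2/2$. We have shown that $\partial_T^mPV=0$ near $(c(0),\rho^2/2)$. Since $V$ vanishes on an interval of $T$, it follows that $PV=0$.

Up to a function of $T$, $V$ is the solid angle of the part of $S$ near $C$ cut off by the sphere $|p-x|^2=2T$. Differentiating this angle in $T$ shows that $P$ annihilates

$$G(x,T)=\oint\frac{(p-x)\cdot n\;dS}{d(|p-x|^2/2)} .$$

Here $T$ lies between the two critical values near $C$, and the integral is over the oval $|p-x|^2=2T$ near $C$. The same argument applies to $[\Delta,P]$.

**Its branching.** Put $T=\rho^2/2+\varepsilon z$. By (M6), $G_\varepsilon=\sqrt\varepsilon\,G$ converges to a nonzero multiple of

$$G_0(y,z)=\oint\sqrt{\frac{J(\omega)}{z+\rho\,y\cdot e(\omega)}}\;d\omega ,$$

where the contour surrounds the two zeros of the denominator. The level curves in (M6) depend holomorphically on $(\sqrt\varepsilon,y,z)$. The convergence therefore persists under analytic continuation along any compact path on which the branch points remain distinct.

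Continue until one zero $\omega_+$ of the denominator is near $\omega_*$. They coincide on the hyperplane $\zeta:=z+\rho\,y\cdot e_*=0$. A loop around this hyperplane changes $G_0$ by a nonzero multiple of the integral from $\omega_+$ to $\omega_*$. That integral is asymptotic to a nonzero multiple of $\omega_+-\omega_*$. So $G_0$ branches at $\zeta=0$.

**The contradiction.** Zerner's theorem states that a holomorphic solution of a linear equation with holomorphic coefficients extends across any $C^1$ boundary point whose complex normal is non-characteristic [16, Theorem 9.4.7].

Use coordinates $v=(y-y_0,\zeta)$ in a small ball $|v|<R$, and put $\delta=R^2/4$. For small $\varepsilon$, our branch of $G_\varepsilon$ is holomorphic where $\operatorname{Re}\zeta>\delta$. Sweep through the convex sets $\{\operatorname{Re}\zeta>s+|v|^2\}$ as $s$ decreases from $\delta$ to $-\delta$. Their new boundary points lie in $|v|^2\le2\delta$ and have complex normals close to $d\zeta$. At each of them, $P$ or $[\Delta,P]$ is non-characteristic.

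Hence $G_\varepsilon$ extends to a neighbourhood of $v=0$ that does not depend on $\varepsilon$. Its continuation around a fixed small loop is trivial, and the same follows for $G_0$. This is a contradiction. ∎

### The hidden equation

Call a polynomial $g(x,\xi)$ *Killing* if $\dot g=0$. Such polynomials are exactly the polynomials in $\xi$ and $L=x\times\xi$ [17]. Their factors are again Killing. Those linear in $\xi$ are the infinitesimal rigid motions.

**Proposition 5.** *Let $\Omega$ be admissible and not a solid of revolution. Then $\mathcal A$ has no operator of order one. Its second-order operators, if there are any, are rational multiples of a single operator*

$$D=\operatorname{div}(K\nabla)+b\cdot\nabla,\qquad K(x,\xi)=Q(L)+2L\cdot B\xi. \tag{M7}$$

*Here $b$ is a rational vector field, $Q$ is a quadratic form and $B$ is a matrix. Moreover, either $K$ is a product of two real linear Killing polynomials, or $\det K\not\equiv0$.*

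*Proof.* Let $P\in\mathcal A$ have order one or two. Factor its symbol as $h=c(x)g\eta$. Here $g$ collects the Killing irreducible factors, and $\eta$ the other factors that involve $\xi$. An irreducible factor of $\eta$ cannot divide its own dot derivative, which has lower degree in $x$.

We claim that $\gamma(p)=g(p,n(p))$ vanishes on $S$. Suppose it does not.

**The surface is analytic.** Where $\gamma\ne0$, the normal lines belong to the set $\mathcal N$ of lines along which $\eta$ vanishes. Only finitely many of these pass through a generic point, so $\mathcal N$ is semialgebraic of dimension at most two.

The map from $S$ to its normal lines is an immersion. In a Nash chart of the space of lines, its image is locally a smooth graph $(y,F(y))$ with $y\in\mathbb R^2$. On $\{\gamma\ne0\}$ there is a polynomial relation $R(y,\gamma(y))=0$. After dividing by a power of $\gamma$, we have $R(y,0)\not\equiv0$.

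At a boundary point of the interior of $\{\gamma=0\}$, both $\gamma$ and $R(y,\gamma)$ would vanish to infinite order. So would $R(y,0)$, which is impossible. Since $S$ is connected, $\{\gamma\ne0\}$ is dense.

Each component of $F$ thus satisfies a polynomial equation. It is smooth and semialgebraic, hence analytic [15, Proposition 8.1.8]. The surface is recovered from its normal lines by integrating an analytic one-form, so it is analytic too.

**There are too many normals.** Lemmas 3 and 4 now apply, and some open set of points has at least four feet. There are three possibilities.

- If $g=1$ and $\eta$ is linear or a square, at most two lines of $\mathcal N$ pass through a generic point. One is radial, so there are at most two feet.
- If $g$ and $\eta$ are both linear, the common zeros of $h,\dot h$ outside $\{g=0\}$ have total multiplicity at most two. By Lemma 3(a), there are again at most two feet.
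- Otherwise $h,\dot h$ are coprime. Lemma 4 excludes a canal piece, and then Lemma 3(b) and (M5) give seven common zeros.

Each is a contradiction, which proves the claim. A linear Killing polynomial cannot vanish on all normals, since the compact surface $S$ would be invariant under its flow. So $P$ has order two and $h=c(x)K$ with $K$ Killing. By Lemma 2, $K$ vanishes when $L=0$, which gives the form in (M7).

**There is only one operator.** Suppose two operators have non-proportional symbols. After multiplying by polynomials, these are $cK_1$ and $cK_2$. For any affine function $\ell$, the result just proved shows that $K_1+\ell K_2$ divides its dot derivative $(\xi\cdot\nabla\ell)K_2$ in $\mathbb R(x)[\xi]$. It is therefore divisible by $\xi\cdot\nabla\ell$. Comparing $\ell$ with $\ell+1$ shows that every constant linear form divides $K_2$, which is absurd. So the symbols are proportional. The operators are too, as there are none of order one.

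**The degenerate symbols.** The matrix of $K$ satisfies $Kx=Bx\times x$. If this is not identically zero and $\det K\equiv0$, then $\xi=x$ is a smooth point of a degenerate conic. Its tangent line is a rational factor of $K$, so $K$ splits as asserted.

If $Bx\times x\equiv0$, then $K=Q(L)$. A semidefinite $Q$ would give a linear relation on the normals, and an indefinite $Q$ of rank two splits. It remains to exclude an indefinite $Q$ of rank three.

The Hamiltonian flow of $K$ preserves the normal bundle of $S$, a Lagrangian submanifold of $\{K=0\}$. Up to a time scale, it rotates $p$, $n$ and $L=p\times n$ with angular velocity $QL$. Start where $L\neq0$. Both $p$ and $QL$ lie in $L^\perp$, and the angle between them changes at the rate

$$\pm\frac{Q(QL\times L)}{|L|\,|QL|^2}.$$

This never vanishes, since otherwise $L$ and $QL\times L$ would span a plane on which $Q=0$. By compactness it is bounded away from zero. At some time $p$ is therefore parallel to $QL$. Then $p$ has zero velocity while $n$ does not, which is impossible on a smooth surface. ∎

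### Proof of Theorem 1

The rank of $M$ is less than three exactly when a nonzero polynomial vector field annihilates $M$. By Proposition 5, this happens exactly for solids of revolution.

#### Solids of revolution

In rank one the moments are radial. Both solids are then balls, and $M_1$ gives the radius.

In rank two, use meridian coordinates $(\rho,z)$. The argument of Lemma 1 gives a local map $\varphi$ between the meridian half-planes with $M=M'\circ\varphi$. Suppose it does not preserve the operator

$$\partial_\rho^2+\partial_z^2+\rho^{-1}\partial_\rho. \tag{M8}$$

By linear algebra over $\mathbb R(\rho,z)$, a nonzero polynomial operator of order at most two then annihilates the moments and the radial functions. Its order is two, because $M$ has rank two.

As in Lemma 2, its symbol vanishes on radial and normal directions. An open set of points lies on two distinct non-radial normals of the meridian section. For a round torus, use its two circles. Otherwise, use points near a regular arc of the evolute. A nonzero binary quadratic form cannot vanish on three directions, so we have a contradiction.

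Thus $\varphi$ preserves (M8), and $\varphi(\rho,z)=(\rho,\pm z+\text{const})$. Lemma 1(c) gives congruence.

From now on the rank is three. At generic points, the second-order relations satisfied by the moments and radial functions are spanned by those with rational coefficients. By Lemma 1(b), every sheet satisfies

$$\varphi^*\Delta=\Delta+cD \tag{M9}$$

for a Nash function $c$. If no operator $D$ exists, all sheets are isometries and we are done. Otherwise a foreign sheet carries $K$ to a multiple of $K'$. Both solids then fall under the same alternative of Proposition 5.

#### Split symbols

Let $K=(Y_1\cdot\xi)(Y_2\cdot\xi)$, with infinitesimal rigid motions $Y_i$. For $p\in S$, let $\mathfrak g_p$ be the Lie algebra of infinitesimal rigid motions $Y$ for which $Y\cdot n$ vanishes to infinite order at $p$. Put $U_i=\{p:Y_i\notin\mathfrak g_p\}$. These sets are open and nonempty. The field $Y_2$ is tangent to $U_1$, and $Y_1$ is tangent to $U_2$, so they are disjoint.

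Follow a $Y_2$-orbit from $p\in U_1$, up to and including a possible exit time. The flow transports the jets of $S$. It also preserves $\mathfrak g_p$, which contains $Y_2$. So $\mathfrak g_p$ is constant along the orbit, and the orbit never exits. It is therefore bounded, and $Y_2$ is a rotation. The same holds for $Y_1$.

By connectedness, some $\mathfrak g_p$ contains both fields. Rotations about skew axes generate all infinitesimal rigid motions, so the two axes are coplanar. One passes through the origin, because $K(x,x)=0$.

Take their plane to be $x_1=0$, and use the coordinates $z=(x_2,x_3,|x|^2)$. Then $Y_i=x_1\partial_{v_i}$ for constant vectors $v_i$.

The measure $Y_11_\Omega$ is carried by $U_1$. There it is a $Y_2$-invariant measure times the sine of the angle about the second axis. Radial convolution preserves this angular dependence. Hence $x_1^{-1}Y_1M_k$ is $Y_2$-invariant, and $D$ is a multiple of $\partial_{v_1}\partial_{v_2}$.

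A sheet maps the two families of circles to the corresponding families of its target. Since $D$ annihilates functions invariant under either rotation, (M9) shows that both induced maps of meridian half-planes preserve (M8). They have the form found above. Consequently every sheet is affine in the coordinates $z$.

Now $dx=dz/(2\sqrt E)$, where $E=z_3-z_1^2-z_2^2$ is irreducible. Equation (M2) equates two positive combinations of the functions $(E\circ\varphi)^{-1/2}$. Square roots of non-proportional irreducible polynomials are linearly independent over the rational functions. As the identity is an own sheet, some foreign sheet has $E\circ\varphi=CE$.

This sheet preserves $z_3$. Comparing coefficients of $z_3^2$ shows that its first two components do not involve $z_3$. Then $C=1$, and it acts orthogonally on $(z_1,z_2)$. It is an isometry, and the solids are congruent.

#### Nondegenerate symbols

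Suppose $\det K\not\equiv0$. We first study any sheet with $c\not\equiv0$, shrinking its domain as needed. Primes now refer to its target.

**Step 1: two plane curves.** Write $x=r\theta$ with $\theta\in S^2$, and put $u=1/r$. Write covectors as $\xi=p_r\theta+up$ with $p\perp\theta$. With $X(\theta)=B\theta\times\theta$,

$$K=2p_r\,X\cdot p+H(p),\qquad H(p)=Q(\theta\times p)+2u\,p\cdot\nabla_pX .$$

Put $a=cr^2$. The symbol of (M9) is

$$(p_r+cX\cdot p)^2+u^2\left[\,|p|^2+aH(p)-a^2u^2(X\cdot p)^2\right]. \tag{M10}$$

Since the sheet preserves $r$, the target's rays are the integral curves of $\partial_r+cX$. The bracket is the pullback of the target's round cometric.

These rays are algebraic curves and project onto arcs of orbits of $X$. A foliation of a smooth projective surface with infinitely many invariant algebraic curves has a rational first integral [18]. So $X$ has a real rational first integral $q$. This function is constant on both families of rays, so it is also a local first integral of $X'$.

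Fix corresponding generic orbits of $X$ and $X'$, with flow times $\tau,\tau'\in\mathbb R$. Define

$$A=|\nabla q|^2,\qquad Z=\int Q(\theta\times\nabla q)\,d\tau,\qquad m=|X|/\sqrt A,$$

$$k=H(\nabla q)=Z_\tau-uA_\tau .$$

Define the primed quantities in the same way, continued along the whole orbit. The area form is $m\,d\tau\,dq$. Let $H_{ij}$ be the components of $H$ in the frame $X/|X|,\ \nabla q/\sqrt A$. They are affine in $u$, and $k=AH_{22}$. Nondegeneracy means $k\not\equiv0$.

By (M10), $A'=A+ak$. Along a target ray, $d\tau/du=-a$, so $uA-Z$ has $u$-derivative $A'$. So does $uA'-Z'$. By symmetry, the two functions also have equal derivatives along source rays. Adjusting the additive constant in $Z'$ gives

$$u\delta=Z'-Z,\qquad \delta:=A'-A=ak. \tag{M11}$$

Thus $u$ is the slope of the chord joining the plane curves $\Gamma=(A,Z)$ and $\Gamma'=(A',Z')$.

At fixed $u$, (M11) gives $k\,d\tau=k'\,d\tau'$. The map between spheres therefore has Jacobian $m'k/(mk')$. Taking the determinant of the bracket in (M10) yields

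$$\left(\frac{mk'}{m'}\right)^2=\frac{A'}{A}\left(k^2+\delta kH_{11}-\delta^2u^2|X|^2\right)-\delta^2H_{12}^2. \tag{M12}$$

With $u$ given by (M11), this holds on an open set of $(\tau,\tau')$. By analyticity it holds for all real $(\tau,\tau')$ with $\delta\ne0$. Its right side is negative if $k=0$ and $\delta u\ne0$. Together with the symmetric statement, this proves:

> **(T)** If a chord from $\Gamma$ to $\Gamma'$ is neither horizontal nor vertical, both curves have nonzero velocity transverse to it at its endpoints.

**Step 2: the possible orbits.** By (M11), $Z$ is an algebraic function on the orbit. On a periodic orbit it is therefore periodic, and $\Gamma$ is closed.

Suppose $X$ has finitely many zeros. A generic non-periodic orbit is an arc ending at zeros of $X$. On a circle of radius $\varepsilon$ about a zero, the area formula gives

$$\int\sum_{q(\theta)=t}|\nabla q(\theta)|^{-1}\,dt\le2\pi\varepsilon .$$

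By Fatou's lemma and semialgebraicity, $A\to\infty$ at both ends of a generic such orbit.

If $X$ has infinitely many zeros, $B$ has a two-dimensional eigenspace. In suitable coordinates, $B=e_3\beta^{T}$ modulo scalars and $X=(\beta\cdot\theta)\,e_3\times\theta$. Then $A$ is constant on orbits, so $\Gamma$ is vertical.

**Step 3: neither curve is horizontal or vertical.** Call a point of zero velocity *stationary*. By (T) and analyticity, if one curve has a stationary point, the other lies in the horizontal or vertical line through it. By (M11), the two curves cannot lie in the same such line.

Suppose $\Gamma'$ is horizontal. By Step 2, $A'$ has a minimum, which is a stationary point. So $\Gamma$ lies in the vertical line through that point. Fix a generic $\tau$ and let $\tau'$ approach the minimum. Then $\delta\to0$, while $u\delta$ is a nonzero constant. The right side of (M12) stays bounded. The left side grows like $(A'_{\tau'}/\delta)^2$, which is unbounded. So neither curve is horizontal.

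Suppose $\Gamma$ is vertical. It then has no stationary point, so its orbit is not periodic. We are in the last case of Step 2, and may take $\beta=(\beta_1,0,\beta_3)$ with $\beta_1\ne0$. In terms of the longitude $\phi$, the differential $dZ$ is a constant multiple of

$$\frac{Q(-\sin\phi,\cos\phi,0)}{\beta\cdot\theta}\,d\phi .$$

It is nonzero and has no residues, since $Z$ is algebraic. If $\beta_3\ne0$, the zeros of the denominator move with the latitude, which forces the numerator to vanish identically. So $\beta_3=0$, and the numerator is divisible by $\cos\phi$. As $Z$ has no critical point on the half-circle, the numerator is $\gamma_0\cos^2\phi$ with $\gamma_0\ne0$. Thus

$$K=\gamma_0L_2^2+L_3(2\beta_1\xi_1+\gamma_1L_1+\gamma_2L_2+\gamma_3L_3).$$

At an end of the half-circle, $k$ and $X$ tend to zero. Equation (M12) forces $H_{12}=0$ there, which means $\gamma_1=0$.

If the line $(x,\xi)$ meets the plane $x_1=0$ at $y$, we now have $K=\xi_1^2F(y)$, where

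$$F(y)=\gamma_0y_3^2-y_2(2\beta_1+\gamma_2y_3-\gamma_3y_2).$$

So every normal of $S$ with $n_1\ne0$ meets the smooth conic $F=0$. We show that this is impossible.

The field $b$ in (M7) has complex poles only on $x_1=0$. Indeed, $[\Delta,\operatorname{div}K\nabla]$ is antisymmetric and has no third-order part, so its order is at most one. Proposition 5, applied to $[\Delta,D]$, then shows that $\xi\cdot\nabla_x(b\cdot\xi)$ is a rational multiple of $K$. Its leading term along a polar surface of $b$ is a product of two linear forms. But $K$ is nondegenerate off $x_1=0$.

If the point where the normal meets the conic were always locally constant, each component of the set of nonzero Gauss curvature would be spherical, and $S$ would be a sphere. So $S$ has a canal piece whose spine is the conic. In the coordinates (M4), differentiating $\xi_1^2F(y)$ gives $Kn=f(t)\sin\omega\,\partial_\omega$ with $f\ne0$. Equation (M3) at $s=0$ reads $\operatorname{div}_S(Kn)+b\cdot n=0$. Hence

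$$b\cdot n=-f\left(\cos\omega+\frac{\rho\kappa\sin^2\omega}{J}\right).$$

The Hamiltonian flow of $K$ keeps a whole half-circle in $S$, so $J\neq0$ at $\omega=0,\pi$. The right side therefore has a pole at a complex $\omega$ with $\sin\omega\ne0$. There $x_1=\pm\rho\sin\alpha\sin\omega\neq0$, so the left side is regular. This contradiction shows that neither curve is vertical.

**Step 4: the curves coincide and are strictly convex.** By Step 3, both curves are regular. By Step 2, each is closed or has $A\to\infty$ at both ends. In particular, neither lies in a line.

Suppose $\Gamma'$ is closed. A point outside its convex hull lies on two supporting tangents. With four exceptions, one of these is neither horizontal nor vertical. By (T), $\Gamma$ lies in the convex hull, so it is closed too. By symmetry the two hulls agree. Their infinitely many extreme points lie on both curves, so the curves share an arc.

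Otherwise, for large $A$ the ends of the curves are graphs $Z_-\le Z_+$ and $Z'_-\le Z'_+$. Suppose a distant point of $\Gamma$ lies above both ends of $\Gamma'$, or below both. Apply Rolle's theorem to the direction from this point to the arc of $\Gamma'$ on its left. We obtain a non-vertical tangent through the point. It must be horizontal by (T), which can happen for only finitely many points. Hence $Z'_-\le Z_\pm\le Z'_+$. By symmetry, the ends agree.

In both cases, analytic continuation in arclength shows that $\Gamma$ and $\Gamma'$ have the same image. By (T), a generic tangent meets this image only at its point of contact, and so supports it. The curve is therefore convex, and strictly convex by analyticity.

The line of slope $u$ through $\Gamma(\tau)$ meets $\Gamma$ in at most one other point. Equation (M11) then determines $a$. Thus *all sheets with $c\not\equiv0$ have the same function $c$*.

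**Step 5: use of the measure.** Suppose the solids are not congruent. By Lemma 1(c), every foreign sheet has this nonzero $c$. No own sheet has it, since composing its inverse with a foreign sheet would give an isometric foreign sheet. So all own sheets are isometries. By (M2), the common volume Jacobian of the foreign sheets is constant.

The fields $\partial_r$ and $\partial_r+cX$ then both preserve $r^{-2}dx$. Hence $cX$ is divergence-free on each sphere. On our orbit this means $a=1/(m\,g(u))$ for some function $g$.

Put $d\sigma=m\,d\tau$ and $\tilde k=Z_\sigma-uA_\sigma$. The function $A'=A+\tilde k/g$ is constant along the target rays, on which $d\sigma/du=-1/g$. Differentiating gives

$$\tilde k_\sigma=2g\,\tilde k_u-g_u\,\tilde k. \tag{M13}$$

Since $\tilde k$ is affine in $u$, two further $u$-derivatives give $g_{uuu}=0$. So $g$ is a polynomial of degree at most two.

The determinant of the bracket in (M10),

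$$(1+aH_{22})(1+aH_{11}-a^2u^2|X|^2)-a^2H_{12}^2, \tag{M14}$$

is constant. Clearing denominators shows that $g$ divides $u^2\tilde k$ for every $\sigma$. The root of $\tilde k$ is the slope of $\Gamma$, which varies with $\sigma$. Therefore $g=Cu^j$ with $j\in\{0,1,2\}$.

If $j\le1$, equation (M13) makes $A_{\sigma\sigma}$ a constant multiple of $A_\sigma$ along the whole orbit. This is impossible, because $A$ is non-constant and attains a minimum.

If $j=2$, equation (M13) gives $Z_{\sigma\sigma}=0$ and $A_{\sigma\sigma}=2CZ_\sigma\ne0$. The coefficient of $1/u$ in (M14) gives $\operatorname{div}X=0$ along the orbit, so $m$ is constant. Then $A$ is a non-constant quadratic in $\tau\in\mathbb R$. But $A=|X|^2/m^2$ is bounded.

This contradiction proves Theorem 1. ∎

### Proof of the Corollary

The distance in [1, Eq M5] is a Wasserstein distance between the laws $\mathcal L$. The Gaussian kernel is universal on compact subsets of a Hilbert space [14], so $\Psi(\Omega)$ also determines $\mathcal L(\Omega)$. By Theorem 1, both distances separate congruence classes.

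Replacing $\mu$ by an empirical measure $\mu_N$, and $x$ by $x'$, changes the local quantile function by at most $|x-x'|+W_2(\mu,\mu_N)$ in $L^2$. The Gaussian feature map is $\sqrt2$-Lipschitz. So $\Psi$ changes by at most $2\sqrt2\,W_2(\mu,\mu_N)$, which tends to zero almost surely. ∎

### Proof of Theorem 2

Write points of $\mathbb R^d=\mathbb C^2\times\mathbb R^{d-4}$ as $(\rho_1e^{i\theta_1},\rho_2e^{i\theta_2},v)$. Let $T_\pm$ be the circle groups

$$(\theta_1,\theta_2)\mapsto(\theta_1+t,\ \theta_2\mp t).$$

Let $C$ be complex conjugation, and let $\Theta$ exchange $\theta_1$ and $\theta_2$ while fixing $\rho_1,\rho_2,v$. The map $\Theta$ is defined almost everywhere and preserves volume and spherical measure. It acts as the identity on $T_+$-invariant functions and as $C$ on $T_-$-invariant functions.

**The bodies.** The orbits of each group in $S^3\subset\mathbb C^2$ are great circles, parametrized by a round two-sphere. Choose three $T_+$-orbits in $\{\rho_1>\rho_2\}$ and three $T_-$-orbits in $\{\rho_1<\rho_2\}$. Choose each triple so that it does not lie on a great circle of its parameter sphere.

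Around each of the six circles, place a smooth bump function on $S^{d-1}$ that depends only on the distance to the circle and is maximal exactly on it. Give the bumps distinct heights and disjoint supports, contained in the respective regions. Let $F_\pm$ be the sums over the two triples.

Define $\Omega$ and $\Omega'$ by the radial functions

$$1+\varepsilon(F_++F_-)\qquad\text{and}\qquad1+\varepsilon(F_++F_-\circ C).$$

For small $\varepsilon$, both are smooth convex bodies with positive curvature. The map $\Theta$ carries $\mu$ to $\mu'$.

**Equal laws.** Split $\mu=\mu_++\mu_-$ according to the sign of $\rho_1-\rho_2$. Then $\mu_\pm$ is $T_\pm$-invariant, and $\mu'=\mu_++C_\#\mu_-$. For any radial kernel $\chi$, the function $\chi*\mu_\pm$ is $T_\pm$-invariant. Therefore

$$(\chi*\mu')\circ\Theta=\chi*\mu_++\chi*\mu_-=\chi*\mu .$$

So $\nu'_{\Theta x}=\nu_x$, and the laws agree. The surface measures split in the same way. Their densities with respect to spherical measure correspond under $\Theta$, so the argument applies to them too.

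**No congruence.** Both bodies are symmetric about the origin, so a congruence $g$ is linear. Because the heights are distinct, $g$ preserves each of the first three circles and acts as $C$ on the other three.

Two of the first three circles span non-orthogonal planes. These planes determine the complex structure of $T_+$ on $\mathbb R^4$ up to sign. So $g$ induces an isometry of the parameter sphere of $T_+$. It fixes three points not on a great circle and is therefore the identity. Hence $g|_{\mathbb R^4}\in T_+$.

On the parameter sphere of $T_-$, elements of $T_+$ act as rotations, whereas $C$ acts as a reflection. A rotation and a reflection cannot agree at three points that are not on a great circle. So no congruence exists. ∎
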